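# Proper Pareto Fairness without a Group Size Constraint: A Stretched-Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed conditional value-at-risk (RCVaR) of Papadaki et al. (2024) is designed to return fair models that are properly Pareto optimal. Quantitatively, no change of model can help a group by more than $\Delta$ without hurting someone by more than a margin $\eta$. The margin guaranteed by RCVaR is proportional to the size of the group. We ask what margin any method can guarantee for groups of every size, given convex 1-Lipschitz losses on a compact convex subset of the unit ball in arbitrary dimension.

A positive margin depending only on $\Delta$ always exists, but it cannot be polynomial. We construct a finite population with affine losses in which *every* model can be improved by more than $\Delta$ for one group at a cost of at most $\exp(-\Omega(\Delta^{-1/3}))$ to anyone. Conversely, the margin $\exp(-O(1/\Delta))$ is attainable for affine losses, and $\exp(-\tilde O(\Delta^{-2}))$ for convex losses.

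As a consequence, learning a nearly minimax fair model that is Pareto optimal up to $\Delta$ over a given partition can take $\exp(\Omega(\Delta^{-1/3}))$ samples, even when only the bias of one coin is unknown. The dimension and the number of groups in our examples are very large, at most doubly exponential in $1/\Delta$.

## 1 Introduction

Minimax fairness protects the group that a model serves worst. The no-harm principle adds that no other group should be left with a loss that could be removed for free. Papadaki et al. (2024) pursue both goals in federated learning without group labels. They mix the risk of the worst $\rho$-fraction of the population with a small multiple $\epsilon$ of the average risk, and they analyze how accurately this mixture can be minimized.

Exact Pareto optimality need not survive approximate minimization. What survives is its *proper* form, in which the rate of exchange between groups is bounded. If a large gain for one group always costs another a noticeable amount, then a small training error cannot hide a large free improvement.

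For RCVaR the guaranteed rate is $1/(\epsilon\pi)$, where $\pi$ is the mass of the group that gains. This bound degenerates for small groups, and one may suspect that uniform averaging is to blame. Convex Lipschitz learning usually admits dimension-free bounds that are polynomial in the accuracy, so a better objective might give a polynomial rate for groups of every size. We show that no objective does, because the desired model may not exist.

**Main Contributions.** Throughout, the losses are convex and 1-Lipschitz, and the model class is a compact convex subset of the Euclidean unit ball.

- We construct instances with affine losses in which every model admits a gain of order $L^{-3}$ for one group, at a harm below $2^{-L}$ to all others (Theorem 5.1).
- We prove that a margin independent of the dimension and of the groups is attainable, with a prescribed small loss of fairness (Theorem 5.2). For affine losses, the best worst-case margin therefore lies between $\exp(-O(1/\Delta))$ and $\exp(-\Omega(\Delta^{-1/3}))$.
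- We deduce that an excess RCVaR polynomially small in $\Delta$ does not certify no-harm for all groups (Corollary 5.3). We also give a superpolynomial sample lower bound that holds for every learner, even with group labels (Theorem 5.4).

## 2 Related Work

**Minimax Pareto Fairness.** Martinez et al. (2020) combine minimax fairness with Pareto optimality for known groups. Hashimoto et al. (2018) and Martinez et al. (2021) treat unknown groups of a minimum size. Papadaki et al. (2024) carry this approach to federated learning. We study what remains of the no-harm guarantee when the minimum size is removed.

**Proper Efficiency and Generalization.** Bounded rates of exchange were introduced by Geoffrion (1968). Density theorems, from Arrow, Barankin and Blackwell (1953) to Borwein and Zhuang (1993), supply properly efficient points with constants that depend on the instance. We ask for a constant that is uniform over instances at a fixed resolution, and we know of no earlier superpolynomial lower bound for it.

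Súkeník and Lampert (2022) show that empirical Pareto fronts approximate the true front. Cen et al. (2024) obtain polynomial guarantees against domination by a margin in all criteria at once. Neither kind of statement excludes a large free gain in a single criterion. Closest in spirit is the observation of Diana et al. (2021) that lexicographically optimal risks are unstable under small errors. Their example concerns one distinguished solution, whereas ours leaves no stable solution at all.

**Borrowed Tools.** We store information at geometrically spaced time scales, as in the logarithmic method of Bentley and Saxe (1980). We represent a distribution by the region under its graph, as in correlated sampling (Kleinberg and Tardos, 2002). We also use the tournaments of Erdős (1963). The affine upper bound adapts the known argument that threshold matrices have only inverse-logarithmic margin (Kwapień and Pełczyński, 1970; Forster et al., 2003).

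## 3 Problem Formulation

### 3.1 Gains, Harms and Margins

Let $Z$ follow the mixture distribution of the federation. How the data are divided among clients plays no role below.

**Assumption 3.1.** The set $\Theta$ is a nonempty compact convex subset of the unit ball of $\mathbb R^d$. Each loss $\ell(\cdot;z):\Theta\to[0,1]$ is convex and 1-Lipschitz.

We call the losses *affine* if each is an affine function with gradient norm at most one. Such losses also meet the smoothness assumption of Papadaki et al.

Let $\mathcal G$ be a family of events of positive probability, called groups, and let $R_g(\theta)=\mathbb E[\ell(\theta;Z)\mid g]$. In the blind setting, $\mathcal G$ contains all such events. Define
$$\operatorname{gain}(\theta,\theta')=\sup_{g\in\mathcal G}\big(R_g(\theta)-R_g(\theta')\big),\qquad \operatorname{harm}(\theta,\theta')=\sup_{g\in\mathcal G}\big(R_g(\theta')-R_g(\theta)\big).$$

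**Definition 3.2 (Proper optimality with a margin).** A model $\theta$ is *$(\Delta,\eta)$-proper* if no $\theta'\in\Theta$ has $\operatorname{gain}(\theta,\theta')>\Delta$ and $\operatorname{harm}(\theta,\theta')\le\eta$. It is *$\Delta$-Pareto optimal* if it is $(\Delta,0)$-proper.

A model with Geoffrion constant $M$ is $(\Delta,\Delta/M)$-proper for every $\Delta>0$.

### 3.2 Connections to RCVaR

The RCVaR objective is
$$(1-\epsilon)\,\mathrm{CVaR}_{1-\rho}\big(\ell(\theta;Z)\big)+\epsilon\,\mathbb E\,\ell(\theta;Z),$$
where $\mathrm{CVaR}_{1-\rho}$ is the mean of the largest $\rho$-fraction of the losses.

Suppose that a move raises every loss by at most $\eta\ge0$ and lowers the risk of a group of mass $\pi$ by more than $\Delta$. For $\epsilon>0$, the objective then changes by less than $\eta-\epsilon\pi\Delta$. A minimizer thus has margin $\epsilon\pi\Delta$ against gains for groups of mass at least $\pi$. We ask whether $\pi$ can be removed from this bound.

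## 4 Construction

### 4.1 Overview

A simple example has margin $O(\Delta^3)$. Take
$$\{x\in[0,2\Delta]^J:\ \|x\|_1\le 1/(2\Delta)\},$$
with $\Delta\le1/2$ and $J>\Delta^{-2}$, and let $x_g$ be the utility of group $g$. From any $x$, multiply by $1-4\Delta^2$ and then raise the smallest coordinate to $2\Delta$.

To do better, we use $L$ levels. Utility erased at a fine level is repaid at a coarser level that is shared by many individuals. Each level is erased half as fast as the next finer one, and only the coarsest erasure causes harm.

The difficulty is convexity. Mixing many models dilutes the promised repayments, and restoring them after every mixture could increase the norm without bound. A mixture might also leave no room for improvement where the promises are located. The constraints below control both effects.

### 4.2 Registers and Cells

Fix an integer $L\ge3$ and set
$$k=8L,\qquad D=kL,\qquad \gamma_j=2^{j-L}\ \ (0\le j\le L),\qquad Q=(2^LD)^3,\qquad R=25k^3D^2Q^D .$$

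A tournament is a finite set in which, of any two distinct elements, exactly one *beats* the other. No element beats itself. By Erdős (1963), there is a tournament $V$ of size $O(R^22^R)$ in which every set of at most $R$ elements is beaten by a common element. We call the elements of $V$ *tags*.

Let $\Omega=V\times\{1,\dots,Q\}$, and let the measure $\mu$ give mass $1/Q$ to each point. Powers of $\Omega$ carry the product measure, also written $\mu$. All integrals and $L^2$ norms refer to it.

A *register* is a vector $y\in\mathbb R_+^V$. Its norms $\|y\|_1$ and $\|y\|_{3/2}$ are unweighted. Define
$$F_y(s,a)=\min\{1,\ y(s)(Q/a)^{2/3}\},\qquad A_y=\{F_y=1\}\subseteq\Omega .$$
The function $F_y$ is concave and nondecreasing in $y$, and $F_{ty}\ge tF_y$ for $t\in[0,1]$.

**Lemma 4.1.** Let $\|y\|_{3/2}\le1$. Then:

1. $\mu\{F_y\ge t\}\le t^{-3/2}$ for $0<t\le1$, and $\int F_y^2\le4$.
2. If $\|y\|_{3/2}=1$ and $\|y\|_1\le2^L$, then $1-1/D\le\mu(A_y)\le1$.

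A *cell of level $j$* is a point $c=(c_1,\dots,c_{jk})\in\Omega^{jk}$. Coordinate $i$ belongs to level $\lambda(i)=\lceil i/k\rceil$. Let $B(c)$ be the set of tags that beat all the tags in the last $k$ coordinates of $c$. A function on cells of one level is extended to longer cells by reading their prefixes.

### 4.3 The Convex Set of States

A *state* consists of the following nonnegative objects, for each $1\le j\le L$:

- a register $y_j$ and a flag function $f_j$ on $\Omega$;
- a stored utility $h_j$ and a promise $m_j$, both functions on $\Omega^{jk}$;
- accounts $P_{j,i}$ on $\Omega^{jk}$, one for each $i\le jk$.

Put $m_0=1$, and write
$$f(c,i)=f_{\lambda(i)}(c_i),\qquad \varphi_j(c)=\Big(1-D\sum_{i\le jk}\big(1-f(c,i)\big)\Big)_+ .$$
Let $\mathcal S$ be the set of states that satisfy the following for all $j$, all $i\le jk$, all $c\in\Omega^{jk}$ and all $\omega\in\Omega$.

- **(C1)** $\|y_j\|_{3/2}\le1$ and $f_j\le F_{y_j}$.
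- **(C2)** $h_j+m_j\le m_{j-1}$.
- **(C3)** $m_j(c)\le f(c,i)$.
- **(C4)** $\max\{m_j,\varphi_j\}\le\sum_{i\le jk}P_{j,i}$.
- **(C5)** With $c_i=\omega$ fixed, the integral of $P_{j,i}$ over the other coordinates is at most $5Df_{\lambda(i)}(\omega)$.
- **(C6)** $\|h_j\|_2\le5D$.
- **(C7)** $h_j(c)+\|y_j\mathbf 1_{V\setminus B(c)}\|_{3/2}\le1+1/k$.
- **(C8)** $\|y_j\|_1\le1/\gamma_j-1$.

Each constraint bounds a continuous convex function by a continuous concave one, and together they bound all variables. The zero state is feasible. Hence $\mathcal S$ is nonempty, compact and convex.

The *utility* of a state is the function $u=\sum_jh_j$ on $\Omega^D$. Telescoping (C2) gives
$$m_j+\sum_{j'\le j}h_{j'}\le1,\tag{1}$$
so $0\le u\le1$.

Constraints (C3)–(C5) keep the promises small in norm. Constraint (C7) leaves room for improvement in the cells that the registers select.

### 4.4 The Improving Move

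> **Algorithm 1.** Input: any state in $\mathcal S$. Each step is carried out at all levels $j$.
>
> 1. **Refill.** Choose a tag $s_j$ that lies in $B(c)$ for every level-$j$ cell $c$ with $h_j(c)>1/k$. Raise $y_j(s_j)$ until the $\ell_{3/2}$ norm equals one, and call the result $y_j^+$.
> 2. **Charge.** Set $f_j^+=F_{y_j^+}$ and
> $$P_{j,i}^+(c)=P_{j,i}(c)+D\big(f^+(c,i)-f(c,i)\big)\prod_{i'\le jk,\ i'\ne i}\mathbf 1\{f^+(c,i')\ge1-1/D\}.$$
> 3. **Promise.** Let $E_j=A_{y_1^+}^k\times\dots\times A_{y_j^+}^k$. Set $m_j^+=1-\sum_{j'\le j}h_{j'}$ on $E_j$, and $m_j^+=m_j$ elsewhere.
> 4. **Pay.** Output the state with
> $$h_j'=(1-\gamma_{j-1})h_j+\gamma_{j-1}m_j^+,\qquad P_{j,i}'=(1-\gamma_{\lambda(i)})P_{j,i}^+,$$
> $$(y_j',f_j',m_j')=(1-\gamma_j)(y_j^+,f_j^+,m_j^+).$$

**Lemma 4.2 (Feasibility).** Algorithm 1 is well defined, and its output lies in $\mathcal S$.

**Lemma 4.3 (Gain and harm).** The new utility satisfies $u'\ge u-2^{-L}$ everywhere. The average of $u'-u$ over $E_L$ is at least $1/2$.

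Appendix A proves the three lemmas of this section.

## 5 Analysis

For $0<\Delta\le10^{-5}$, write $L(\Delta)=\lceil(640\Delta)^{-1/3}\rceil-1$. The proofs for this section are in Appendix B.

### 5.1 The Best Possible Margin

**Theorem 5.1 (Every model is improvable).** For each integer $L\ge3$ there is a finite population with affine losses, satisfying Assumption 3.1, with the following property. For every $\theta\in\Theta$ there is $\theta'\in\Theta$ such that
$$\operatorname{gain}(\theta,\theta')\ge\frac1{160L^3},\qquad \operatorname{harm}(\theta,\theta')\le\frac{2^{-L}}{80L^3}.$$
Here $\mathcal G$ may be the family of atoms of the population or the family of all nonempty events. The dimension and the number of atoms are at most $\exp(\exp(O(L^3)))$.

In particular, for $L=L(\Delta)$ no model is $(\Delta,2^{-L(\Delta)})$-proper.

**Theorem 5.2 (A size-free margin exists).** Let Assumption 3.1 hold, let $\mathcal G$ be arbitrary, and let $0<\Delta\le1$ and $0<\delta\le\Delta/4$. For every $\theta_0\in\Theta$ there is a $(\Delta,\eta)$-proper model $\theta$ with $\operatorname{harm}(\theta_0,\theta)\le\delta$, where
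$$\eta=\frac\delta2\Big(\frac{\Delta^2}{64}\Big)^{1+8/\Delta^2}\ \text{ in general},\qquad \eta=\delta\,e^{-16/\Delta}\ \text{ for affine losses}.$$

**Interpretation of Theorems 5.1 and 5.2.** Let $\eta^*(\Delta)$ be the supremum of the margins that are attainable on every instance. For both affine and convex losses,
$$\log\log\big(1/\eta^*(\Delta)\big)=\Theta\big(\log(1/\Delta)\big)\qquad\text{as }\Delta\to0.$$
Taking $\theta_0$ to be minimax fair shows that the margin of Theorem 5.2 costs at most $\delta$ in worst-group risk. Theorem 5.1 is a property of the model class, so it applies to every objective and every federated protocol.

### 5.2 Consequences for Training

**Corollary 5.3 (Excess risk does not certify no-harm).** For each $\Delta\le10^{-5}$ there is an affine instance satisfying Assumption 3.1, with $\mathcal G$ the family of all nonempty events, that has the following property. For all $\epsilon$ and $\rho$, some model has excess RCVaR at most $2^{-L(\Delta)}$ and is not $\Delta$-Pareto optimal.

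Next consider a learning problem that favors the learner. The family $\mathcal G$ is a known finite partition, and the losses are affine and satisfy Assumption 3.1. The distribution of every group but one is known, and the learner receives $n$ independent samples from the remaining group. With probability at least $3/4$, it must output a $\Delta$-Pareto optimal model $\theta$ with
$$\max_gR_g(\theta)\le\min_{\theta'}\max_gR_g(\theta')+1/16.\tag{2}$$

**Theorem 5.4 (Sample complexity).** For $\Delta\le10^{-5}$, the smallest $n$ that suffices for all such problems satisfies
$$4^{L(\Delta)}\le n\le\exp(O(1/\Delta)).$$
The lower bound uses two instances that differ only in the bias of one coin. For any given $\rho\in(0,1)$, they can be chosen so that $\max_gR_g(\theta)=\mathrm{CVaR}_{1-\rho}(\ell(\theta;Z))$ for all $\theta$.

**Interpretation of Theorem 5.4.** In this problem all group risks can be estimated uniformly at the rate $n^{-1/2}$. The lower bound is therefore not caused by unseen groups or by a union bound. It arises because, from every fair model, a tiny avoidable loss on the worst group can be exchanged for a gain above $\Delta$ elsewhere.

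## 6 Conclusions and Limitations

The dependence on group size can be removed from quantitative no-harm guarantees for convex Lipschitz losses. In the worst case, the price is exponential in a power of $1/\Delta$.

We do not determine that power. It lies between $1/3$ and $1$ for affine losses, and between $1/3$ and $2$ for convex losses. The examples are asymptotic and use a very large number $J$ of very small groups, so they do not contradict guarantees for groups of a fixed minimum mass. Whether a margin of $1/\mathrm{poly}(1/\Delta,\log J)$ always exists remains open.

## Appendix A: Analysis of Algorithm 1

### A.1 Proof of Lemma 4.1

**1.** The inequality $F_y(s,a)\ge t$ requires $a\le Q(y(s)/t)^{3/2}$. Summing over $s$ gives the first bound. It follows that
$$\int F_y^2=\int_0^12t\,\mu\{F_y\ge t\}\,dt\le\int_0^12t^{-1/2}\,dt=4.$$

**2.** The vector $p(s)=y(s)^{3/2}$ is a probability distribution, and $\mu(A_y)=\sum_s\lfloor Qp(s)\rfloor/Q$. Therefore
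$$0\le1-\mu(A_y)\le\sum_s\min\{p(s),1/Q\}\le\sum_sp(s)^{2/3}Q^{-1/3}=\frac{\|y\|_1}{2^LD}\le\frac1D.\qquad∎$$

### A.2 Proof of Lemma 4.2

We first show that the intermediate state $(y^+,f^+,h,m^+,P^+)$ satisfies (C1)–(C7). Throughout, $m_0^+=m_0'=1$.

**Refill.** A cell with $h_j(c)>1/k$ contributes more than $k^{-2}Q^{-D}$ to $\|h_j\|_2^2$. By (C6), there are at most $25D^2k^2Q^D$ such cells. Their last $k$ coordinates contain at most $R$ tags in total, so $s_j$ exists.

For these cells, $s_j\in B(c)$, so the left side of (C7) is unchanged. For all other cells, (C7) follows from $h_j(c)\le1/k$ and $\|y_j^+\|_{3/2}=1$. The entry $y_j(s_j)$ rises by at most one, so (C8) gives
$$\|y_j^+\|_1\le1/\gamma_j\le2^L.\tag{3}$$

**Charge.** Constraint (C1) holds by definition, and $f^+\ge f$ by the monotonicity of $F$. In particular, $P^+\ge P$.

Suppose that $\varphi_j^+(c)>0$. Then every $f^+(c,i)$ exceeds $1-1/D$, so all indicators in Step 2 equal one. Hence
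$$\varphi_j^+(c)\le\varphi_j(c)+D\sum_i\big(f^+(c,i)-f(c,i)\big)\le\sum_iP_{j,i}^+(c).$$
The bound $\varphi_j^+(c)\le\sum_iP_{j,i}^+(c)$ is trivial when $\varphi_j^+(c)=0$.

By Lemma 4.1, the product of indicators has integral at most
$$(1-1/D)^{-3(D-1)/2}\le e^{3/2}<5$$
over the coordinates other than $i$. The left side of (C5) thus grows by at most $5D(f_{\lambda(i)}^+-f_{\lambda(i)})(\omega)$, which is the growth of the right side.

**Promise.** By (1), $m_j^+\ge m_j$. Outside $E_j$, the promise is unchanged and its upper bounds in (C2)–(C4) have not decreased.

On $E_j$, (C2) holds with equality, because the prefix of a cell of $E_j$ lies in $E_{j-1}$ (for $j=1$, use $m_0^+=1$). All flags equal one on $E_j$, so $\varphi_j^+=1\ge m_j^+$ there. This gives (C3) and (C4).

**Norm of the promises.** Apply (C4), (C3), (C5) and Lemma 4.1, in that order:
$$\|m_j^+\|_2^2\le\sum_i\int m_j^+P_{j,i}^+\le\sum_i\int f^+(c,i)P_{j,i}^+(c)\le\sum_i5D\int_\Omega\big(f_{\lambda(i)}^+\big)^2\le20D^2.\tag{4}$$

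**Pay.** We check each constraint for the output. We use $\gamma_j=2\gamma_{j-1}$, and $\gamma_{\lambda(i)}\le\gamma_j$ for $i\le jk$.

- **(C1)** follows from $F_{ty}\ge tF_y$.
- **(C2)** holds because
$$h_j'+m_j'=(1-\gamma_{j-1})(h_j+m_j^+)\le(1-\gamma_{j-1})m_{j-1}^+\le m_{j-1}'.$$
- **(C3)** holds because $m_j^+$ shrinks at least as fast as each flag that bounds it.
- **(C4).** We have $\sum_iP_{j,i}'\ge(1-\gamma_j)\max\{m_j^+,\varphi_j^+\}$, so it suffices to show that $\varphi_j'\le(1-\gamma_j)\varphi_j^+$. If $\varphi_j^+(c)=0$, then $\varphi_j'(c)=0$. Otherwise $f^+(c,jk)>1-1/D$, so the expression inside the positive part falls by at least $D\gamma_j(1-1/D)\ge\gamma_j$. Since $\varphi_j^+\le1$, this gives
$$\varphi_j'(c)\le(\varphi_j^+(c)-\gamma_j)_+\le(1-\gamma_j)\varphi_j^+(c).$$
- **(C5)** holds because both sides are multiplied by $1-\gamma_{\lambda(i)}$.
- **(C6)** follows from (4), because $h_j'$ is a convex combination of $h_j$ and $m_j^+$.
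- **(C7).** Since $m_j^+\le1-h_j$, we have $h_j'\le(1-\gamma_j)h_j+\gamma_{j-1}$. The register is multiplied by $1-\gamma_j$. The left side is therefore at most $(1-\gamma_j)(1+1/k)+\gamma_{j-1}\le1+1/k$.
- **(C8)** follows from (3). ∎

### A.3 Proof of Lemma 4.3

Constraint (C2) for the intermediate state gives $h_j\le m_{j-1}^+-m_j^+$. Therefore
$$u'-u=\sum_{j=1}^L\gamma_{j-1}(m_j^+-h_j)\ge\sum_{j=1}^L\big(\gamma_jm_j^+-\gamma_{j-1}m_{j-1}^+\big)=m_L^+-2^{-L}.\tag{5}$$
This proves the first claim.

On $E_L$ we have $m_L^+=1-u$, so it remains to bound the average of $u$ there. Fix $j$, and let $p=(y_j^+)^{3/2}$, a probability distribution on $V$. Constraint (C7) for the intermediate state, together with $x^{2/3}\ge x$ on $[0,1]$, gives
$$h_j(c)\le1+\frac1k-\big(1-p(B(c))\big)^{2/3}\le\frac1k+p(B(c)).$$

Let $\tilde p$ be the law of the tag of a uniform point of $A=A_{y_j^+}$. The vector $p-\mu(A)\tilde p$ is nonnegative. By (3) and Lemma 4.1, its total mass is at most $1/D$. Hence $p(B(c))\le\tilde p(B(c))+1/D$.

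If $c$ is uniform on $E_j$, its last $k$ tags are independent with law $\tilde p$. So $\mathbb E\,\tilde p(B(c))$ is the probability that a specified one of $k+1$ independent tags with law $\tilde p$ beats all the others. At most one of them can do so. By symmetry, the probability is at most $1/(k+1)$.

The average of $h_j$ over $E_L$ equals its average over $E_j$, which is thus at most
$$\frac1k+\frac1{k+1}+\frac1D\le\frac3k.$$
Summing over $j$, the average of $u$ is at most $3L/k=3/8$. By (5), the average gain is at least $5/8-2^{-L}\ge1/2$. ∎

## Appendix B: Proofs for Section 5

Throughout this appendix, $\alpha=1/(80L^3)=1/(10DL)$ and $\kappa=\alpha2^{-L}$.

### B.1 Proof of Theorem 5.1

Work in the finite-dimensional Euclidean space $\bigoplus_jL^2(\Omega^{jk})$. Let $\Theta_0$ be the image of $\mathcal S$ under the linear map
$$\theta=\frac{(h_1,\dots,h_L)}{5D\sqrt L}.$$
This set is compact and convex. By (C6), it lies in the unit ball.

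The population is uniform over the tuples $z=(A_1,\dots,A_L)$ of subsets of $\Omega$ with $1-1/D\le\mu(A_j)\le1$. Put $E_j(z)=A_1^k\times\dots\times A_j^k$ and
$$v_z(\theta)=\alpha\cdot\big(\text{average of }u\text{ over }E_L(z)\big)=\alpha\sum_j\frac{\langle h_j,\mathbf 1_{E_j(z)}\rangle}{\mu(E_j(z))}.$$
This is a linear function of $\theta$, with values in $[0,\alpha]$ on $\Theta_0$. Since $\mu(E_j(z))\ge(1-1/D)^D\ge1/4$, its gradient has norm at most
$$\alpha\cdot5D\sqrt L\cdot2\sqrt L=1.$$
Let $\ell(\theta;z)=1-v_z(\theta)$.

Given $\theta\in\Theta_0$, choose any state that maps to it and run Algorithm 1. Let $\theta'$ be the image of the output. By Lemma 4.2, $\theta'\in\Theta_0$. By Lemma 4.3, no $v_z$ falls by more than $\kappa$. The tuple $z=(A_{y_1^+},\dots,A_{y_L^+})$ belongs to the population by Lemma 4.1, and its utility rises by at least $\alpha/2$.

Finally, $\log R=O(L^3)$, so $|\Omega|\le\exp(\exp(O(L^3)))$. The dimension is at most $L|\Omega|^D$. Each $A_j$ has at most $Q$ points, so there are at most $(|\Omega|+1)^{QL}$ atoms. ∎

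### B.2 Proof of Theorem 5.2

The proof uses only that the functions $R_g$ are convex and 1-Lipschitz, or affine with gradient norm at most one. Harm is subadditive along a sequence of moves.

**Convex losses.** Put
$$r=\Delta^2/64,\qquad T=\lfloor8/\Delta^2\rfloor+1,\qquad s_t=\delta r^t/2.$$
Then $\eta\le s_T$. Start from $x_0=\theta_0$. Let $w_t$ be the point of smallest norm in the nonempty compact convex set
$$C_t=\{\theta\in\Theta:\operatorname{harm}(x_t,\theta)\le s_t\}.$$
For $t<T$, stop if $w_t$ is $(\Delta,\eta)$-proper. Otherwise let $x_{t+1}$ be a model that witnesses the failure. If we stop at $w_t$, then
$$\operatorname{harm}(\theta_0,w_t)\le s_0+2\sum_{i\ge1}s_i\le\delta,$$
as required.

Suppose that we never stop. For $t<T$,
$$\operatorname{harm}(x_t,w_{t+1})\le s_t+\eta+s_{t+1}\le(1+2r)s_t.$$
By convexity, $\bar w=(1-2r)w_{t+1}+2rx_t$ lies in $C_t$, so $\langle w_t,\bar w-w_t\rangle\ge0$. Since $\|\bar w-w_{t+1}\|\le4r$, it follows that $\langle w_t,w_{t+1}-w_t\rangle\ge-4r$.

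Some group gains more than $\Delta-s_{t+1}\ge\Delta/2$ from $w_t$ to $w_{t+1}$, so $\|w_{t+1}-w_t\|\ge\Delta/2$. Hence
$$\|w_{t+1}\|^2\ge\|w_t\|^2-8r+\Delta^2/4=\|w_t\|^2+\Delta^2/8.$$
This gives $\|w_T\|>1$, a contradiction.

**Affine losses.** Let $T=\lceil e^{2+4\pi/\Delta}\rceil$. Then $T\le e^{16/\Delta}$, so $T\eta\le\delta$. Starting from $\theta_0$, repeatedly move to a witness against properness. It suffices to show that $T$ moves are impossible.

Suppose that $\theta_0,\dots,\theta_T$ is such a sequence. Let $a_t$ be the gradient of the risk of a group that gains more than $\Delta$ in the move from $\theta_t$ to $\theta_{t+1}$. Put
$$b_t=\langle a_t,\theta_t+\theta_{t+1}\rangle/2,\qquad M_{ts}=b_t-\langle a_t,\theta_s\rangle .$$
The harm along any stretch of the sequence is at most $\delta\le\Delta/4$. So $M_{ts}\ge\Delta/4$ for $s>t$, and $M_{ts}\le-\Delta/4$ for $s\le t$. Moreover, $M_{ts}$ is the inner product of $(-a_t,b_t)$ and $(\theta_s,1)$, both of norm at most $\sqrt2$.

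Hilbert's inequality (Hardy et al., 1952) states that, for real sequences $p$ and $q$,
$$\Big|\sum_{s\ne t}\frac{p_tq_s}{s-t}\Big|\le\pi\|p\|_2\|q\|_2 .$$
Apply it in each coordinate, with $0\le s,t<T$, and then use the Cauchy–Schwarz inequality:
$$2\pi T\ge\sum_{s\ne t}\frac{M_{ts}}{s-t}\ge\frac\Delta4\sum_{s\ne t}\frac1{|s-t|}\ge\frac\Delta2\,T(\ln T-1).$$
Thus $\ln T\le1+4\pi/\Delta$, a contradiction. ∎

### B.3 Proof of Corollary 5.3

Take $L=L(\Delta)$, so that $L\ge3$ and $\alpha/8>\Delta$. Use the models $\theta=(x,t)/2$, with $x\in\Theta_0$ and $t\in[0,1]$, and the losses
$$\ell(\theta;z)=\frac12-\frac{v_z(x)+t}4.\tag{6}$$
These satisfy Assumption 3.1.

Let $(x,t)$ minimize RCVaR. Then $t=1$, and $(x,1-\kappa)$ has excess objective $\kappa/4$. Let $x'$ be the improvement of $x$ given by Theorem 5.1. Moving from $(x,1-\kappa)$ to $(x',1)$ raises no loss and lowers one loss by at least $\alpha/8$. ∎

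### B.4 Proof of Theorem 5.4

**Lower bound.** Take $L=L(\Delta)$. Use the models $\theta=(x,t,w)/2$, with $x\in\Theta_0$, $t\in[0,1]$ and $w\in[-1,1]$.

Each atom $z$ of Theorem 5.1 forms a group with loss (6), and these groups share a total mass of $1-\rho$. One further group $g_0$ has mass $\rho$. Its members carry a sign $\sigma\in\{-1,1\}$ and have loss
$$\frac34+\frac{t-\sigma w}8,\qquad\text{where }\mathbb E\,\sigma=b\kappa .$$
Only $b\in\{-1,1\}$ is unknown. The losses are affine and satisfy Assumption 3.1.

Every loss in $g_0$ exceeds every loss outside it. So the worst-group risk and $\mathrm{CVaR}_{1-\rho}$ both equal $R_{g_0}$. Its excess over the minimum is
$$\frac{t+\kappa(1-bw)}8.$$
In particular, (2) forces $t\le1/2$.

Suppose that $t\le1/2$ and $bw\le0$. Move to $(x',t+\kappa,b)$, where $x'$ is the improvement of $x$ given by Theorem 5.1. The risk of $g_0$ changes by $\kappa bw/8\le0$. No other risk rises, and one falls by at least $\alpha/8>\Delta$. So every successful output has $bw>0$.

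A successful learner therefore identifies $b$ with probability at least $3/4$ under both hypotheses. This requires total variation distance at least $1/2$ between the two laws of the sample. The Kullback–Leibler divergence per sample is
$$\kappa\ln\frac{1+\kappa}{1-\kappa}\le3\kappa^2.$$
Pinsker's inequality gives $n\ge1/(6\kappa^2)\ge4^L$.

**Upper bound.** Replace the unknown risk by its empirical version, and let $\xi$ be the largest estimation error over $\Theta$. The expected error at one fixed model is at most $1/\sqrt n$, and so is the expected norm of the error in the gradient. Since $\Theta$ has diameter at most two, $\mathbb E\,\xi\le3/\sqrt n$.

Put $\delta=\Delta/8$ and $\eta=\delta e^{-32/\Delta}$. Apply Theorem 5.2 to the estimated risks, with resolution $\Delta/2$ and tolerance $\delta$, starting from a minimizer of their maximum. Output the resulting model.

If $n\ge(24/\eta)^2$, Markov's inequality gives $2\xi\le\eta$ with probability at least $3/4$. On that event, the excess worst-group risk is at most $\delta+2\xi\le1/16$. Any move with true harm at most zero and true gain above $\Delta$ would have estimated harm at most $\eta$ and estimated gain above $\Delta/2$. The choice of the output excludes such a move. ∎
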